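# Adaptive LQG Control with Costly Measurements: The Regret at the Critical Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Linear-Quadratic-Gaussian control of a known stable plant with a price per state measurement, there is a critical price above which it is optimal never to measure. We ask what it costs to learn on which side of this threshold an unknown plant lies. We consider affine families of stable plants and a known horizon $N$. Around any critical plant with distinct open- and closed-loop poles, at which the critical price has nonzero gradient, we determine the local minimax regret up to constant factors. It is
$$(N/\log N)^{\frac{1+\alpha}{2+\alpha}},\qquad N^{2/3}/\log N,\qquad\text{or}\qquad (N/\log N)^{2/3},$$
and a linear-algebraic test gives the case and the number $\alpha\in[0,1)$. The last rate holds when all system matrices are unknown. When only the input vector of a single-input plant is unknown, the exponent is below $2/3$ exactly when the optimal closed loop decays more slowly than the open loop, and $\alpha$ is then the ratio of the two decay rates. Every exponent in $(1/2,2/3)$ occurs for a two-state plant.

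## I. Introduction

A controller that pays for each measurement has to decide how often to buy one. Huang and Zhu [1] solved this problem for a known linear plant with quadratic cost. The optimal strategy measures periodically, and the period grows with the price. If the plant is stable, the period becomes infinite at a finite *critical price*, beyond which the controller buys nothing.

The critical price depends on the system matrices. If these are unknown, they can be learned only by buying measurements, and a controller that wrongly stops buying never discovers its mistake. This raises a natural question: *what does it cost to learn whether measurements are worth their price?*

The question is more delicate than a choice between two actions, because infinitely many waiting times become nearly optimal at the critical price. The loss from measuring too early decays at the rate of the open loop. The input that follows a measurement, and hence the information it produces, decays at the rate of the closed loop. We show that the regret is decided by the competition between these two rates.

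### A. Related Works

The timing of measurements for a known plant has been studied since Kushner [2]. The periodic solution and the never-measure threshold are in [1, Theorem 2] for discounted cost. Antunes and Hespanha [3] give the average cost of periodic schedules. Our benchmark is the average-cost form of these results.

With free state measurements, the minimax regret of adaptive linear-quadratic control is of order $\sqrt N$, up to logarithms [4]. Ziemann and Sandberg [5] trace such lower bounds to parameter directions that the optimal feedback fails to excite, an idea that we also use. Liu [6] classifies the minimax regret on affine families with free noisy outputs. There the polynomial exponents are rational, and they are at most $1/2$ for positive definite output and input costs. Treven et al. [7] study learning with costly interactions in continuous time and prove sublinear regret. These works do not treat the threshold of [1].

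Paid observations lead to $N^{2/3}$ regret in bandits [8]. Finite partial-monitoring games have regret exponents $0$, $1/2$, $2/3$ or $1$ [9], and Lattimore [10] constructs games with infinitely many outcomes that have any exponent in $[1/2,1]$. Here a continuum of exponents arises from the poles of a finite-dimensional plant.

We use several standard tools: two-point lower bounds [11], one-step estimators [12], and confidence widths that depend on the ratio of horizon to sample size [13].

### B. Contributions

First, we prove a lower bound at every regular critical plant, as defined in Section III-B. It holds for all strategies, including those whose measurement times depend on the measured states. Second, we construct one strategy that matches the bound near every such plant, logarithms included. Third, we evaluate the rate for natural families. Both bounds are local: they concern the worst case over a ball of radius $N^{-1/4}$. To our knowledge, they are the first matching regret bounds at this threshold.

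**Organization of the rest of the paper.** Section II formulates the problem, Section III states the results, and Section IV works out two examples. The proofs are in the Appendix.

### C. Notation

We write $X'$ for the transpose, $\rho(X)$ for the spectral radius, and $\mathrm{Id}$ for the identity. We put $D^\pm=\max(\pm D,0)$, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. The positive constants $c,C$ may change from line to line. They may depend on the family, the costs and the reference plant $\theta_0$, but not on the horizon, the strategy or the true parameter. Throughout, $N\ge3$ and
$$n=N/\log N .$$

## II. Formulation

The state $x_t\in\mathbb R^q$ and the control $u_t\in\mathbb R^p$ obey
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
with independent noises $w_t\sim\mathcal N(0,\Sigma)$. At time $t$ the controller chooses $i_t\in\{0,1\}$, sees $x_t$ if $i_t=1$, and then chooses $u_t$. It may use an independent random seed, and it does not see the realized cost. We set $i_0=1$. The stage cost is
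$$x_t'Qx_t+u_t'Ru_t+O\,i_t,$$
where $Q>0$, $R>0$ and the price $O>0$ are known.

The triple $(A,B,\Sigma)$ is a known injective affine function of an unknown parameter $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. We assume $\rho(A)<1$ and $\Sigma>0$ on $\Theta$.

For each $\theta$, let $P$ be the stabilizing solution of the Riccati equation $P=Q+A'PA-\varphi$, where
$$\Lambda=R+B'PB,\qquad K=\Lambda^{-1}B'PA,\qquad \varphi=K'\Lambda K.$$
The optimal closed loop is $F=A-BK$. Let $W=AWA'+\Sigma$ and $S=A'SA+\varphi$. The estimation error $T$ steps after a measurement has covariance $W_T=W-A^TW(A')^T$. Define
$$H_T=\operatorname{Tr}\big(SA^TW(A')^T\big),\qquad G_T=H_T-H_{T+1}=\operatorname{Tr}\big(\varphi A^TW(A')^T\big).$$
The *critical price* and the *surplus* are
$$O_c=H_0=\operatorname{Tr}(SW),\qquad D=O_c-O .$$

With $\theta$ known, measuring every $T$ steps and controlling optimally costs $\operatorname{Tr}(QW)+j_T$ per step, where
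$$j_T=\frac{H_T-D}{T},\qquad j_\infty=0.$$
The optimal average cost is $J^*=\operatorname{Tr}(QW)+j^*$, with $j^*=\min_{1\le T\le\infty}j_T$. Both facts also follow from Lemma 1 below. Hence never measuring is optimal exactly when $D\le0$. This is the undiscounted form of the threshold in [1, Theorem 2(3)].

The regret of a strategy $\pi$ is
$$\mathrm{Reg}_N(\pi,\theta)=\mathbb E\sum_{t=0}^{N-1}\big(x_t'Qx_t+u_t'Ru_t+O\,i_t\big)-NJ^*(\theta).$$

## III. Theoretical Analysis

We first write the regret as a sum of nonnegative terms. We then quantify what a measurement reveals about $D$, and finally balance information against cost.

### A. An Equivalent Representation

The measurements cut the horizon into $M$ *cycles* of lengths $T_1,\dots,T_M$. Each cycle begins with a measurement, and the last ends at time $N$. Let $\hat x_t$ be the conditional mean of $x_t$ under $\theta$, and put $v_t=u_t+K\hat x_t$. Define
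$$\Phi_N=\mathbb E\sum_{t=0}^{N-1}v_t'\Lambda v_t+\mathbb E\sum_{k=1}^{M}T_k\,(j_{T_k}-j^*).\tag{1}$$
We call the two sums the *control loss* and the *timing loss*. All their summands are nonnegative.

**Lemma 1.** *For every $\theta\in\Theta$ and every strategy with finite expected cost,*
$$c\,\Phi_N-C\le \mathrm{Reg}_N\le\Phi_N .$$

*Proof.* See Appendix A.

### B. What a Measurement Reveals

Call an interior point $\theta_0$ of $\Theta$ a *regular critical plant* if:

1. $D(\theta_0)=0$ and $\nabla D(\theta_0)\neq0$;
2. the $2q$ eigenvalues of $A_0=A(\theta_0)$ and $F_0=F(\theta_0)$ are pairwise distinct.

Fix such a plant. Put $K_0=K(\theta_0)$ and $\rho=\rho(A_0)$, and let $(\mu_j,z_j)$ be the eigenpairs of $F_0$. A dot denotes the derivative at $\theta_0$ in a direction $\xi\in\mathbb R^d$. Put
$$\Delta(\xi)=\dot A-\dot BK_0 .$$

A *nominal cycle* of length $T$ starts from a measured state $x$ and applies the inputs $-K_0F_0^tx$ for $0\le t<T$. Under $\theta$, its final state has law $\mathcal N(\Gamma_Tx,W_T)$, where
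$$\Gamma_T(\theta)=F_0^T+\sum_{t=0}^{T-1}A^{T-1-t}\,\Delta(\theta-\theta_0)\,F_0^t .\tag{2}$$

**Lemma 2.** *There is $\lambda\in(0,1)$ such that $\|A^T\|$, $\|F^T\|$, $\|\Gamma_T\|$, $\|W-W_T\|$ and $H_T$ are at most $C\lambda^T$ on $\Theta$. The first two derivatives of $\Gamma_T,W_T,H_T,G_T$ are bounded on $\Theta$, uniformly in $T$. Moreover $\rho>0$, and at $\theta_0$, for unit $\xi$,*
$$c\rho^{2T}\le G_T\le H_T\le C\rho^{2T},\qquad |\dot G_T|+|\dot H_T|+\|\dot W_T-\dot W\|\le CT\rho^{2T},\tag{3}$$
$$\dot\Gamma_Tz_j=(\mu_j^T\,\mathrm{Id}-A_0^T)(\mu_j\,\mathrm{Id}-A_0)^{-1}\Delta(\xi)z_j .\tag{4}$$

*Proof.* See Appendix B.

Thus a direction $\xi$ shows in a late measurement through the covariance $W$, or through the closed-loop modes that it perturbs. Define its *visibility* by
$$r(\xi)=\begin{cases}1,&\dot W\ne0,\\ \max\{|\mu_j|:\Delta(\xi)z_j\neq0\},&\dot W=0,\end{cases}$$
with $\max\emptyset=0$. The regret is governed by the least visible direction that moves the critical price:
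$$r=\min\{r(\xi):\dot D\neq0\}.$$
This number takes one of finitely many values and is found by rank computations.

### C. The Optimal Regret

Define
$$\psi_N(\theta_0)=\begin{cases}(N/\log N)^{\frac{1+\alpha}{2+\alpha}},\quad \alpha=\dfrac{\log r}{\log\rho},& r>\rho\quad\text{(Case 1)},\\[2mm] N^{2/3}/\log N,&0<r\le\rho\quad\text{(Case 2)},\\[1mm] (N/\log N)^{2/3},& r=0\quad\text{(Case 3)}.\end{cases}$$

**Theorem 1.** *Let $\theta_0$ be a regular critical plant. For all large $N$, every strategy $\pi$, even one that knows $\theta_0$, satisfies*
$$\sup_{|\theta-\theta_0|\le N^{-1/4}}\mathrm{Reg}_N(\pi,\theta)\ge c\,\psi_N(\theta_0).$$

*Proof.* See Appendix C.

For the upper bound we first build a strategy for a given $\theta_0$, with a guarantee that degrades only polynomially away from it.

**Lemma 3.** *For each regular critical plant $\theta_0$ there are a constant $C(\theta_0)\ge1$ and, for each $N$, a strategy with the following property. For all $\theta\in\Theta$, all initial states $x_0$ and all $N'\le N$,*
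$$\Phi_{N'}\le C(\theta_0)\,Z^{102}\,\psi_N(\theta_0),\qquad Z=1+|x_0|+n^{1/4}|\theta-\theta_0| .$$

*Proof.* See Appendix D.

**Theorem 2.** *There are strategies $\pi_N$, depending only on $N$, the family and $(Q,R,O)$, such that for every regular critical plant $\theta_0$ and all large $N$,*
$$\sup_{|\theta-\theta_0|\le N^{-1/4}}\mathrm{Reg}_N(\pi_N,\theta)\le C\,\psi_N(\theta_0).$$

*Proof.* See Appendix E.

The local minimax regret therefore has order exactly $\psi_N(\theta_0)$. In the next statement, a matrix is "unknown" if all its entries are free parameters, subject to symmetry for $\Sigma$.

**Corollary 1.** *Let $\theta_0$ be an interior point with $D(\theta_0)=0$ and with $2q$ distinct open- and closed-loop poles. In each of the following families $\theta_0$ is regular, and the local minimax regret has the stated order.*

1. *If $A$, $B$ and $\Sigma$ are unknown, the order is $(N/\log N)^{2/3}$.*
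2. *If only $B$ is unknown and $p=1$, then $r=\rho(F_0)$. The order is $N^{2/3}/\log N$ if $\rho(F_0)\le\rho(A_0)$. Otherwise it is*
$$(N/\log N)^{\frac{1+\alpha}{2+\alpha}},\qquad\alpha=\frac{\log\rho(F_0)}{\log\rho(A_0)} .$$
3. *If only $\Sigma$ is unknown, the order is $(N/\log N)^{1/2}$.*

*Proof.* See Appendix F.

**Remark 1.** The three rates are attained by three different ways of learning.

- In Case 1 no probing is needed. The tail of the optimal input outlives the open-loop transient and serves as a probe.
- In Case 2 the controller waits until it happens to measure a state of size $\sqrt{\log N}$, and then measures again at once. State-dependent timing, which brings no benefit for a known plant [1], is used here to make information cheaper by a factor $\log N$.
- In Case 3 the controller injects noise.

**Remark 2.** If a plant has $D>0$ and a unique optimal waiting time, that time remains optimal nearby. Its nominal strategy then has bounded timing loss and control loss $O(N|\theta-\theta_0|^2)$, so the local minimax regret is $O(\sqrt N)$. If $D<0$, it is $O(1)$. The rates above $\sqrt N$ are thus a threshold effect.

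## IV. Experiments

We evaluate the rates on two examples by direct computation. In both, the price is $O=O_c(\theta_0)$ and $\Theta$ is a small ball around $\theta_0$.

**A scalar plant.** Let $0<|A_0|<1$ and $B_0\ne0$. Then $F_0=A_0R/(R+B_0^2P)$, so $0<|F_0|<|A_0|$. By Corollary 1, the same plant at the same price exhibits all three cases:

| Unknown | $\Sigma$ | $B$ | $A,B,\Sigma$ |
|---|---|---|---|
| Regret order | $(N/\log N)^{1/2}$ | $N^{2/3}/\log N$ | $(N/\log N)^{2/3}$ |

**A two-state plant.** Let only $B$ be unknown. For $0<s<2-\sqrt3$, take
$$A=\begin{bmatrix}0&1\\ s^2&0\end{bmatrix},\quad B_0=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad R=1,\quad\Sigma=\mathrm{Id}.$$
The open-loop poles are $\pm s$, and $(z\,\mathrm{Id}-A)^{-1}B_0=(1,z)'/(z^2-s^2)$. By the return-difference identity, the closed-loop poles are the numbers $\mu$ in the unit disc for which $y=\mu+1/\mu$ solves
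$$g(y)=s^2y^2-y-4-(1+s^2)^2=0 .$$
We have $g(-2)<0$, $g(s+1/s)<0$ and $g(-s-1/s)=s+1/s-4>0$. Hence $\mu_1\in(-1,-s)$ and $\mu_2\in(0,s)$. The four poles are distinct, and Case 1 applies with $\alpha=\log|\mu_1|/\log s$.

| $s$ | $\lvert\mu_1\rvert$ | $\alpha$ | exponent $\frac{1+\alpha}{2+\alpha}$ |
|---|---|---|---|
| 0.01 | 0.209 | 0.340 | 0.573 |
| 0.1 | 0.219 | 0.660 | 0.624 |
| 0.2 | 0.245 | 0.875 | 0.652 |

As $s\to0$, we have $|\mu_1|\to(5-\sqrt{21})/2$ and so $\alpha\to0$. As $s\to2-\sqrt3$, we have $|\mu_1|\to2-\sqrt3$ and so $\alpha\to1$. By continuity, every number in $(1/2,2/3)$, rational or not, is the regret exponent of one of these plants.

## V. Conclusions

We determined the local minimax regret, up to constants, at regular critical plants of the costly-measurement problem. The rate depends on how the critical price can be seen through late measurements, and its exponent can vary continuously with the poles of the plant.

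The analysis does not cover repeated poles, ties between two finite waiting times, or an unknown horizon. The strategy of Theorem 2 selects a reference plant by an optimization that we do not claim is efficient. The leading constants also remain open.

## Appendix

### A. Proof of Lemma 1

No information arrives during a cycle. Its length and inputs are therefore functions of the seed and of the states measured up to its start, and they are independent of the noise inside it. At age $a$ in a cycle, $x_t$ thus has conditional law $\mathcal N(\hat x_t,W_a)$. Completing the square gives
$$\mathbb E\big[x_t'Qx_t+u_t'Ru_t+x_{t+1}'Px_{t+1}-x_t'Px_t\big]=\mathbb E\big[v_t'\Lambda v_t+\operatorname{Tr}(\varphi W_a)\big]+\operatorname{Tr}(P\Sigma).$$
The Riccati equation gives $\operatorname{Tr}(P\Sigma)+\operatorname{Tr}(\varphi W_a)=\operatorname{Tr}(QW)-G_a$. Also $O-\sum_{a<T}G_a=Tj_T$. Summing over the cycles, for every horizon $t$,
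$$\mathrm{Reg}_t=\Phi_t-\mathbb E\,x_t'Px_t .$$
This proves the upper bound.

Since $Q,R>0$, the term $\mathbb E\,x_t'Px_t$ is at most a constant plus a multiple of the expected stage cost at time $t-1$. That cost equals $\mathrm{Reg}_t-\mathrm{Reg}_{t-1}+J^*$. Hence, for some constants $C_1,C_2$,
$$(1+C_1)\mathrm{Reg}_t\ge C_1\mathrm{Reg}_{t-1}+\Phi_t-C_2 .$$
As $\Phi_t\ge0$ and $\mathrm{Reg}_0=0$, induction gives $\mathrm{Reg}_t\ge-C_2$ for all $t$. Substituting this back gives $\mathrm{Reg}_N\ge\Phi_N/(1+C_1)-C_2$. ∎

### B. Proof of Lemma 2

The matrices $P,K,S,W$ are smooth in $\theta$. By compactness, $\rho(A)$ and $\rho(F)$ are bounded away from $1$ on $\Theta$. Cauchy's formula on a circle of radius less than $1$ then bounds $A^T$, $F^T$ and their first two derivatives geometrically. The uniform statements follow, after enlarging $\lambda$.

If an eigenvector of $A_0$ or $F_0$ were in $\ker K_0$, the two matrices would share an eigenvalue. So no such eigenvector exists. Since $\ker A_0\subset\ker K_0$, the matrix $A_0$ is invertible, and $\rho>0$.

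For a dominant unit eigenvector $z$ of $A_0$,
$$G_T(\theta_0)\ge c|K_0A_0^Tz|^2=c\rho^{2T}|K_0z|^2.$$
Since $A_0$ is diagonalizable, $\|A_0^T\|\le C\rho^T$, and the derivative of $A^T$ at $\theta_0$ is $O(T\rho^T)$. This proves (3). Finally, (2) gives $\dot\Gamma_Tz_j=\sum_{t<T}\mu_j^tA_0^{T-1-t}\Delta(\xi)z_j$, which sums to (4). ∎

### C. Proof of Theorem 1

Here and in Appendix D, put
$$(\varepsilon,\kappa)=\big(n^{-1/(2+\alpha)},\ \varepsilon^{\alpha-1}\big),\qquad\big(N^{-1/3},\ \log N\big),\qquad\big(n^{-1/3},\ 1\big)$$
in Cases 1, 2 and 3, respectively. For large $N$,
$$\psi_N=n\varepsilon,\qquad n\varepsilon^3\kappa=1,\qquad \kappa\ge1,\qquad n^{-1/2}\le\varepsilon\le n^{-1/3}.$$

Choose a unit $\xi$ with $r(\xi)=r$ and $\dot D>0$, and set $\theta_\pm=\theta_0\pm\varepsilon\xi$. Both points lie in the ball of the theorem, and $c\varepsilon\le\pm D(\theta_\pm)\le C\varepsilon$. We may assume that the strategy has finite cost under both. Write $\Phi_\pm$ for (1), and $\mathbb P_\pm$ for the laws of the seed and the measurements.

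**Step 1: the loss under $\theta_-$.** Here $j^*=0$. The timing loss $H_T-D$ of a cycle is at least $c\varepsilon$. By Lemma 2 it is also at least $c\rho^{2T}-C\varepsilon$. It is therefore at least $c(\varepsilon+\rho^{2T})$.

Let $h_k=\rho^{2T_k}$, and let $V_k$ be the sum of $|v_t|^2$ over cycle $k$, computed under $\theta_-$. Then
$$\Phi_-\ge c\,\mathbb E_-\sum_{k\le M}(V_k+h_k+\varepsilon).\tag{5}$$

**Step 2: the information in one cycle.** Let cycle $k$ start from $X_k$ and have length $T$, and count time from its start. The conditional means of its final state under $\theta_+$ and $\theta_-$ differ by
$$2\varepsilon\sum_{t<T}A_+^{T-1-t}\big[(\dot A-\dot BK_-)\hat x_t+\dot Bv_t\big],\qquad \hat x_t=F_-^tX_k+\sum_{l<t}F_-^{t-1-l}B_-v_l .$$
By uniform geometric decay and Cauchy–Schwarz, this equals
$$2\varepsilon\dot\Gamma_TX_k+O(\varepsilon^2|X_k|)+O(\varepsilon V_k^{1/2}).$$
The covariances differ by $2\varepsilon\dot W_T+O(\varepsilon^2)$, and both lie between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$.

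By (3), (4) and the choice of $\xi$, both $\|\dot\Gamma_T\|$ and $\|\dot W_T\|$ are at most $C\max(r,\rho)^T$. In Case 3, $\dot\Gamma_T=0$. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le C\varepsilon^2\,\mathbb E_-\sum_{k\le M}\big[I_k+V_k+\varepsilon^2(1+|X_k|^2)\big],\tag{6}$$
where $I_k$ equals $h_k^\alpha(1+|X_k|^2)$, $h_k(1+|X_k|^2)$ and $h_k$ in Cases 1, 2 and 3.

**Step 3: state-dependent timing.** The strategy may correlate $h_k$ with $X_k$, so we need a tail bound on the measured states. Under $\theta_-$,
$$X_{k+1}=F_-^{T_k}X_k+O(V_k^{1/2})+\eta_k,$$
where $\eta_k$ has law $\mathcal N(0,W_{T_k})$ given the past. Since $X_1=0$, we get $|X_k|^2\le U_k+Y_k$, with
$$U_k=C\sum_{l<k}\lambda^{k-l}V_l,\qquad Y_k=C\sum_{l<k}\lambda^{k-l}|\eta_l|^2 .$$
Clearly $\sum_kU_k\le C\sum_kV_k$. Jensen's inequality gives, for $a>0$,
$$e^{aY_k}\le1+\sum_{l<k}(1-\lambda)\lambda^{k-l-1}e^{Ca|\eta_l|^2}.$$
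The event $\{l<M\}$ is determined before $\eta_l$ is drawn. For a small fixed $a$, it follows that
$$\mathbb E_-\sum_{k\le M}e^{aY_k}\le C\,\mathbb E_-M.\tag{7}$$

In every case,
$$I_k\le U_k+C\kappa\,(h_k+\varepsilon e^{aY_k}).$$
In Case 3 this is immediate. In Case 1, Young's inequality gives
$$h^\alpha(1+Y)\le\varepsilon^{\alpha-1}\big[h+\varepsilon(1+Y)^{1/(1-\alpha)}\big].$$
In Case 2, either $Y\le(2/a)\log(1/\varepsilon)\le C\kappa$, or $1+Y\le Ce^{aY/2}\le C\varepsilon e^{aY}$.

Likewise $\varepsilon^2(1+|X_k|^2)\le U_k+C\varepsilon e^{aY_k}$. Combining these bounds with (5)–(7),
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le C\varepsilon^2\kappa\,\Phi_-=C\Phi_-/\psi_N.\tag{8}$$

**Step 4: testing.** Under $\theta_+$, choose $T_+=\lceil C\log N\rceil$ so that $H_{T_+}\le D/2$. Then $j^*\le-D/(2T_+)$, so the timing loss on every path is at least $D\,(N/(2T_+)-M)$.

Let $\mathcal E=\{M\ge N/(4T_+)\}$. The last bound and (5) give
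$$\Phi_+\ge c\,\psi_N\,\mathbb P_+(\mathcal E^c),\qquad\Phi_-\ge c\,\psi_N\,\mathbb P_-(\mathcal E).$$
If the relative entropy is at most $1/2$, Pinsker's inequality shows that these two probabilities sum to at least $1/2$. Otherwise (8) gives $\Phi_-\ge c\psi_N$. In both cases $\max(\Phi_+,\Phi_-)\ge c\psi_N$, and Lemma 1 completes the proof. ∎

### D. Proof of Lemma 3

We may assume that $N$ exceeds a threshold depending only on $\theta_0$. For smaller $N$, apply zero input, never measure again, and enlarge $C(\theta_0)$. Put $\delta=|\theta-\theta_0|$. Quantities without an argument refer to the true parameter $\theta$.

**Claim 1.** *Let $y_{l+1}=\Gamma y_l+\eta_l$, with independent $\eta_l\sim\mathcal N(0,\Omega)$. Suppose $\|\Gamma^l\|\le C\bar\lambda^l$ and $c\,\mathrm{Id}\le\Omega\le C\,\mathrm{Id}$, with known constants and $\bar\lambda<1$. Then there is an estimator of $(\Gamma,\Omega)$ from $y_0,\dots,y_m$ whose error, given $y_0$, has $L^s$ norm at most $C_s(1+|y_0|^2)/\sqrt m$ for every $s<\infty$.*

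*Proof.* Let $\Xi_0$ be the stationary covariance and $\Xi_1=\Gamma\Xi_0$. The averages of $y_ly_l'$ and $y_{l+1}y_l'$ estimate these matrices. Their bias and variance are $O((1+|y_0|^2)/m)$, by geometric decay and the Gaussian fourth-moment formula. The errors are polynomials of degree two in Gaussian variables, so their $L^s$ norms are at most $C_s$ times their $L^2$ norms [14, Theorem 5.10]. The map
$$(\Xi_0,\Xi_1)\mapsto(\Gamma,\Omega)=(\Xi_1\Xi_0^{-1},\ \Xi_0-\Xi_1\Xi_0^{-1}\Xi_1')$$
is Lipschitz on the admissible pairs. Apply a globally Lipschitz extension of it to the averages. ∎

By *probing* we mean measuring at every step and applying independent $\mathcal N(0,\mathrm{Id})$ inputs. Claim 1 with $y_t=(x_t,u_t)$ shows that $m$ probing steps give an estimate of $\theta$ in $\Theta$ with $L^s$ error at most $C_s(1+|x_0|^2)/\sqrt m$. These steps contribute at most $C(1+|x_0|^2)m$ to (1).

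**Waiting times.** Let $\bar T=\lceil\log\varepsilon/(2\log\rho)\rceil$. Then $\bar T$ has order $\log N$, and $\rho^{2\bar T}$ has order $\varepsilon$.

Every estimate $\hat D$ of $D$ will be clipped to $[-n^{-1/5},n^{-1/5}]$. Let $\tau(\hat D)$ be the least minimizer of $(H_T(\theta_0)-\hat D)/T$ over $1\le T\le\bar T$. If $\tau<\bar T$, comparison with $\tau+1$ gives $\hat D\ge H_\tau(\theta_0)+\tau G_\tau(\theta_0)$. Hence, by (3), we always have
$$\tau\rho^{2\tau}\le C(|\hat D|+\varepsilon\bar T),\qquad\text{and so}\qquad\tau\ge c\log N.\tag{9}$$
To *stop* means to run one nominal cycle until the end of the horizon.

**Reductions.** Apart from probing, the strategies below use only nominal cycles. These have planned length at least $c\log N$, except for cycles of length one, no two of which are consecutive. There are thus at most $Cn$ nominal cycles.

Since $\|\Gamma_T\|\le C\lambda^T$, the measured states contract over any two consecutive nominal cycles, up to Gaussian noise of bounded covariance. They therefore satisfy $\|X_k\|_s\le C_sZ$ for every $\theta\in\Theta$. This gives $\Phi_{N'}\le CZ^2N$, which proves the lemma when $Z>N^{1/100}$.

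Assume from now on that $Z\le N^{1/100}$. Then
$$\delta\le Zn^{-1/4},\qquad\delta^2\le Z^2\varepsilon,\qquad|D|\le C\delta\le n^{-1/5},$$
so clipping never increases the error $e=|\hat D-D|$.

In a nominal cycle, $v_t=(K\Gamma_t-K_0F_0^t)X_k$. By (2), $\sum_t|v_t|^2\le C\delta^2|X_k|^2$. The expected control loss of all nominal cycles is therefore at most $CZ^4n\varepsilon$. It remains to bound their timing loss.

**Claim 2.** *We have*
$$j_{\tau(\hat D)}-j^*\le\frac{C(e+D^-+Z^2\varepsilon)}{\log N},\qquad -j^*\le\frac{CD^+}{\log N}.$$

*Proof.* By Lemma 2 and Taylor's formula,
$$|H_T-H_T(\theta_0)|+|G_T-G_T(\theta_0)|\le C(\delta T\rho^{2T}+\delta^2).\tag{10}$$
As $\delta\bar T\to0$, this gives $G_T\ge c\rho^{2T}-C\delta^2$ for $T\le\bar T$, and also $H_{\bar T}\le CZ^2\varepsilon$.

Let $T^\circ$ minimize $j_T$ over $T\le\bar T$. The comparison behind (9) applies to $T^\circ$ as well. Both $T=\tau(\hat D)$ and $T=T^\circ$ thus satisfy
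$$T\rho^{2T}\le C(Zn^{-1/4}+e),\qquad T\ge c\log N.\tag{11}$$
At these two values, (10) shows that $j_T$ differs from $(H_T(\theta_0)-\hat D)/T$ by at most $C(e+Z^2\varepsilon)/\log N$. So $j_\tau-j_{T^\circ}\le C(e+Z^2\varepsilon)/\log N$.

For $\bar T<T\le\infty$,
$$j_T\ge-D^+/\bar T=j_{\bar T}-(H_{\bar T}+D^-)/\bar T.$$
Together with $j_{\bar T}\ge j_{T^\circ}$, this proves the first bound. It also shows $j^*\ge-D^+/T^\circ$, which proves the second. ∎

By Claim 2, stopping has timing loss at most $C+CnD^+$. A cycle of length $O(\log N)$ that is cut off by the horizon has timing loss at most $C$.

To *commit* to $\hat D$ means to use the waiting time $\tau(\hat D)$ until the end if $\hat D>0$, and to stop otherwise. In the first event $D^-\le e$, and in the second $D^+\le e$. Committing therefore has timing loss at most
$$C+Cn(e+Z^2\varepsilon).\tag{12}$$

**Case 3.** Probe for $\lceil\varepsilon^{-2}\rceil$ steps to obtain $\hat\theta$, and commit to the clipped value of $D(\hat\theta)$. Probing costs at most $CZ^2\varepsilon^{-2}=CZ^2n\varepsilon$. Since $\mathbb E\,e\le CZ^2\varepsilon$, the bound (12) finishes this case.

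**Case 2.** Since $r>0$, the functional $\dot D$ vanishes whenever $\dot W=0$ and $\Delta=0$. Hence $\dot D=L(\dot W,\Delta)$ for a fixed linear functional $L$, and
$$D=L\big(W-W(\theta_0),\,\Delta(\theta-\theta_0)\big)+O(\delta^2).\tag{13}$$

Choose $\tilde T=\lceil C\log N\rceil$ so that $\|\Gamma_{\tilde T}\|$, $H_{\tilde T}$ and $\|W-W_{\tilde T}\|$ are at most $1/N$ on $\Theta$. Call a nominal cycle of this length *long*. First run $\lceil N^{2/3}\rceil$ long cycles. By Claim 1, they estimate $W$ with mean error at most $CZ^2\varepsilon$.

Next put $m=\lceil N^{2/3}/\log N\rceil$ and $\omega=\sqrt{c_0\log N}$, with $c_0$ small. For $i=1,\dots,q$ in turn, proceed as follows.

- Run long cycles.
- Whenever one ends at a state $X$ within distance $1$ of the $i$th column of $\omega\,\mathrm{Id}$, insert a nominal cycle of length one. Its final state $X^+$ reveals $X^+-F_0X=\Delta(\theta-\theta_0)X+w$.
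- After $m$ insertions, pass to the next $i$.

Averaging these equations for each $i$ gives the $q\times q$ identity
$$\bar Y=\Delta(\theta-\theta_0)\bar X+\bar w,\qquad\bar X=\omega\,\mathrm{Id}+O(1).$$
Each insertion is decided before its noise is drawn, so $\mathbb E\|\bar w\|^2\le C/m$. On the event that the insertions are completed, $\bar Y\bar X^{-1}$ estimates $\Delta(\theta-\theta_0)$ with error at most $C\|\bar w\|/\omega$. This has mean at most $C\varepsilon$. Form $\hat D$ from (13) and commit. By (12), committing costs at most $CZ^2n\varepsilon$ in expectation.

The insertions have timing loss at most $Cm\le Cn\varepsilon$. By Claim 2, a long cycle has timing loss at most $C(|D|+1/N)\le CZn^{-1/4}$.

It remains to count the long cycles. One that starts from $|X|\le N$ ends with conditional mean of norm at most $1$. It therefore triggers an insertion with probability at least $ce^{-C\omega^2}\ge cN^{-1/20}$, if $c_0$ is small. The expected number of such cycles in the second stage is thus at most $CmN^{1/20}$. By Markov's inequality, the expected number of cycles within the horizon that start from $|X|>N$ is at most $CZ^2$. All long cycles together cost at most
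$$CZ^3N^{43/60}n^{-1/4}\le CZ^3\sqrt n\le CZ^3n\varepsilon.$$

**Case 1.** Let $\mathcal J=\{j:|\mu_j|\ge r\}$, which is empty if $r=1$. If $\dot W=0$ and $\Delta(\xi)z_j=0$ for all $j\in\mathcal J$, then $r(\xi)<r$, and so $\dot D=0$. Hence
$$\dot D=L\big(\dot W,(\Delta(\xi) z_j)_{j\in\mathcal J}\big)$$
for a fixed real-linear functional $L$. For $c\log N\le T\le\bar T$, define
$$\ell_T(X,Y)=L\Big(Y,\ \big((\mu_j\,\mathrm{Id}-A_0)(\mu_j^T\,\mathrm{Id}-A_0^T)^{-1}Xz_j\big)_{j\in\mathcal J}\Big).$$
Since $r>\rho$, the inverses exist, and $\|\ell_T\|\le Cr^{-\bar T}\le C\varepsilon^{-\alpha/2}$. By (4),
$$\ell_T(\dot\Gamma_T,\dot W_T)=\dot D+L(\dot W_T-\dot W,0).$$
Taylor's formula and (3) now give
$$\ell_T\big(\Gamma_T-\Gamma_T(\theta_0),\,W_T-W_T(\theta_0)\big)=D+O\big(\varepsilon^{-\alpha/2}\delta^2+\delta T\rho^{2T}\big).\tag{14}$$

Put $\hat D_{-1}=0$ and, for $k\ge-1$,
$$m_k=2^k,\qquad\sigma_k=\frac{\varepsilon^{-\alpha/2}}{\sqrt{m_k}}=\varepsilon\Big(\frac n{m_k}\Big)^{1/2},\qquad\zeta_k=\varepsilon\Big(\frac n{m_k}\Big)^{3/4}.$$
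Epoch $k=0,1,\dots$ has three parts.

- Run $m_k$ nominal cycles of length $T=\tau(\hat D_{k-1})$.
- Estimate $(\Gamma_T,W_T)$ from them by Claim 1. Substitute into the left side of (14) and clip, to obtain $\hat D_k$.
- Stop if $\hat D_k<-\zeta_k$.

Only epochs with $m_k\le Cn$ begin within the horizon. For these, define $e_k=|\hat D_k-D|$ on the run that ignores both the stopping rule and the horizon. The actual run agrees with that run until it stops or ends.

For such epochs, $\delta^2\le CZ^2/\sqrt{m_k}$ and $\varepsilon\le C\sigma_k$. So Claim 1, (11) and (14) give
$$\|e_k\|_4\le CZ^2\sigma_k+C\delta\,\|e_{k-1}\|_4 .$$
We have $C\delta\le1/2$, $\sigma_{k-1}=\sqrt2\,\sigma_k$ and $e_{-1}\le\sigma_{-1}$. Induction yields $\|e_k\|_4\le CZ^2\sigma_k$.

If epoch $k$ is run, then $D^-\le\zeta_{k-1}+e_{k-1}$. By Claim 2, the expected timing loss of all epochs is at most
$$C+CZ^2\sum_{m_k\le Cn}m_k(\sigma_k+\zeta_k+\varepsilon)\le CZ^2n\varepsilon .$$

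Stopping costs at most $C$ if $D\le0$. If $D>0$, stopping after epoch $k$ requires $e_k>D+\zeta_k$. By Markov's inequality, the expected timing loss of stopping is then at most
$$C+Cn\sum_{m_k\le Cn}\frac{D\,Z^8\sigma_k^4}{(D+\zeta_k)^4}\le C+CZ^8n\sum_{m_k\le Cn}\frac{\sigma_k^4}{\zeta_k^3}\le CZ^8n\varepsilon,$$
because $\sigma_k^4/\zeta_k^3=\varepsilon(m_k/n)^{1/4}$.

In all three cases, ending the run at $N'\le N$ only removes nonnegative terms and shortens the last cycle, which we have allowed for. ∎

### E. Proof of Theorem 2

We may assume that a regular critical plant exists. Probe for $m=\lceil\sqrt n\rceil$ steps, and round the resulting estimate to a point $\vartheta$ of a fixed finite $n^{-1/4}$-net of $\Theta$. By Claim 1, every moment of
$$Z_1=1+|x_m|+n^{1/4}|\vartheta-\theta|$$
is bounded uniformly in $N$ and $\theta$.

For each net point $\vartheta$, fix in advance a regular critical plant $\theta_*$ that minimizes, within a factor $2$, the quantity
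$$C(\theta')\,\psi_N(\theta')\,\big(1+n^{1/4}|\theta'-\vartheta|\big)^{102}$$
over all regular critical plants $\theta'$. From time $m$ on, run the strategy of Lemma 3 for $\theta_*$. The quantity $Z$ in that lemma is then at most $Z_1(1+n^{1/4}|\theta_*-\vartheta|)$.

Let $\theta_0$ be any regular critical plant, and let $|\theta-\theta_0|\le N^{-1/4}$. Then $1+n^{1/4}|\theta_0-\vartheta|\le2Z_1$. The sum (1) splits at the measurement time $m$. Comparing $\theta_*$ with $\theta_0$ therefore gives
$$\Phi_N\le C\sqrt n+2^{103}\,C(\theta_0)\,\psi_N(\theta_0)\,\mathbb E Z_1^{204}\le C\psi_N(\theta_0).$$
Lemma 1 completes the proof. ∎

### F. Proof of Corollary 1

All matrices are evaluated at $\theta_0$. By Appendix B, $A$ is invertible and $Kz_j\ne0$ for all $j$. The matrix $F=(\mathrm{Id}+BR^{-1}B'P)^{-1}A$ is then invertible too.

Let $P^o=Q+A'P^oA$, so that $S=P^o-P$. Differentiating $P=Q+K'RK+F'PF$ and using $B'PF=RK$ gives
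$$\dot P=F'\dot PF+\Delta'PF+F'P\Delta.\tag{15}$$

1) For $E\in\mathbb R^{q\times p}$, take
$$\dot B=E,\qquad\dot A=EK,\qquad\dot\Sigma=-\dot AWA'-AW\dot A'.$$
Then $\Delta=0$ and $\dot W=0$, and $\dot P=0$ by (15). With $Y=\sum_{t\ge0}A^tW(A')^t>0$,
$$\dot D=\operatorname{Tr}(\dot P^oW)=2\operatorname{Tr}(E\,KYA'P^o).$$
The matrix $KYA'$ is nonzero, because $KYA'PB\Lambda^{-1}=KYK'\neq0$. As $P^o$ is invertible, some $E$ gives $\dot D\ne0$. Thus $\theta_0$ is regular and $r=0$.

2) Here $\dot W=0$ and $\Delta z_j=-\dot B\,(Kz_j)$. Each $Kz_j$ is a nonzero scalar, so $r(\xi)=\rho(F)>0$ for every $\xi\ne0$. For $\dot B=B$, equation (15) reads $\dot P=F'\dot PF-2K'RK$. Hence $\dot D=-\operatorname{Tr}(\dot PW)>0$, and $\theta_0$ is regular.

3) Here $\dot W\ne0$ for every $\xi\neq0$, so $r=1$ and $\alpha=0$. Since $O_c$ is linear in $\Sigma$, the direction $\dot\Sigma=\Sigma$ gives $\dot D=O>0$, and $\theta_0$ is regular. ∎

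## References

[1] Y. Huang and Q. Zhu, "Infinite-horizon linear-quadratic-Gaussian control with costly measurements," arXiv:2012.14925, 2020.

[2] H. J. Kushner, "On the optimum timing of observations for linear control systems with unknown initial state," *IEEE Trans. Automatic Control*, 1964.

[3] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031, 2023.

[4] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," arXiv:2001.09576, 2020.

[5] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[6] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739, 2026.

[7] L. Treven, B. Sukhija, Y. As, F. Dörfler, and A. Krause, "When to sense and control? A time-adaptive approach for continuous-time RL," arXiv:2406.01163, 2024.

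[8] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *Proc. ICML*, 2014.

[9] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: classification, regret bounds, and algorithms," *Mathematics of Operations Research*, 2014.

[10] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," arXiv:2202.10997, 2022.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[13] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
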